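# How Many Elements Does a Budget Cost? Linear Matroid Parity and Stable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berger, Bonifaci, Grandoni and Schäfer showed that, for matching and matroid intersection with one budget, the optimum falls below the Lagrangian bound by at most twice the largest weight. Their proofs patch two solutions along an alternating path or cycle. We ask whether this structure is necessary and what the exact loss is. Weights and costs are non-negative throughout.

For linear matroid parity over any field, which includes matching in non-bipartite graphs, we prove that the loss with $k$ budgets is at most $k$ times the largest weight. This is tight for every $k$. The proof is non-constructive and uses no alternating paths: it adapts the Briançon–Skoda theorem to an ideal of Pfaffians. For stable sets, a path-like structure is necessary. The loss is a bounded multiple of the largest weight on a class of graphs if and only if their induced bipartite subgraphs have bounded pathwidth.

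## 1 Introduction

A packing problem is given by a non-empty family $\mathscr F$ of subsets of a finite set $E$, closed under taking subsets. Its *$k$-budgeted version* has weights $w:E\to\mathbb Q_{\ge0}$, cost vectors $c:E\to\mathbb Q_{\ge0}^k$ and budgets $B\in\mathbb Q_{\ge0}^k$, where $k\ge1$. It asks for

$$\mathrm{opt}:=\max\{w(S): S\in\mathscr F,\ c(S)\le B\}.$$

Dualizing the budgets gives the *Lagrangian bound*

$$z^*:=\min_{\lambda\ge0}\ \max_{S\in\mathscr F}\ \big(w(S)+\lambda\cdot(B-c(S))\big).$$

By linear programming duality, $z^*$ is the largest weight of a convex combination of members of $\mathscr F$ that has cost at most $B$. Let $w_{\max}>0$ be the largest weight. The *gap* $\gamma_k(\mathscr F)$ is the supremum of $(z^*-\mathrm{opt})/w_{\max}$ over all $w$, $c$ and $B$.

Berger, Bonifaci, Grandoni and Schäfer [3] obtained approximation schemes for budgeted matching and budgeted matroid intersection by showing, in effect, that $\gamma_1\le2$ for both. In each case two adjacent vertices of the polytope differ in an alternating path or cycle, and their Gasoline Lemma selects a piece of it to exchange. They suggested that this description of adjacency is what makes the method work. We ask the converse question: does a bounded gap require such a structure? We consider two generalizations of matching.

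In *linear matroid parity*, each $e\in E$ is a pair of vectors $a_e,b_e\in K^n$, where $K$ is a field. A set $M\subseteq E$ is a *matching* if its $2|M|$ vectors are linearly independent. Matching in graphs is the case of unit vectors. The intersection of two matroids represented over $K$ is another special case.

In the *stable set problem*, $\mathscr F$ consists of the stable sets of a graph $G$, and we write $\gamma_k(G)$ for the gap. Matching is the case of line graphs.

**Our Contribution.** For linear matroid parity we prove that $\gamma_k\le k$ (Theorem 1). Equality holds already for a graph with $k$ disjoint edges. In particular, the exact constant for budgeted matching is $1$ rather than $2$. The proof shows that a good solution exists but does not construct it.

The idea is to record each matching $M$ as a monomial $t^{c(M)}s^{-w(M)}$ in $k+1$ variables. These monomials generate a fractional ideal that determines $\mathrm{opt}$, while its integral closure determines $z^*$. The Briançon–Skoda theorem [6] says that, in $k+1$ variables, the integral closure of a power $J^r$ lies in $J^{r-k}$. We prove a similar statement with Pfaffians in place of powers. Adjacent vertices play no role.

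For stable sets, let $p$ be the largest pathwidth of an induced bipartite subgraph of $G$. We prove that $\gamma_k(G)\le k(p+1)$ and, for $p\ge2$, that $\gamma_1(G)=\Omega(\sqrt{p/\log p})$ (Theorem 2). So for pairwise conflicts the suggestion of [3] becomes a characterization, once paths and cycles are widened to graphs of bounded pathwidth. For classes defined by finitely many forbidden induced subgraphs, the worst-case one-budget gap is either bounded or linear in the number of vertices (Corollary 1).

**Related Work.** Grandoni, Ravi, Singh and Zenklusen [12] proved $\gamma_k\le k$ for a single matroid and, using necklace splitting, $\gamma_k=O(k^2)$ for matching. Balasubramanian, Kalyanasundaram and Velauthapillai [1] report two manuscripts of 2026 with the bounds $7k/3$ for bipartite matching and $6k+3$ for matroid intersection. These bounds are algorithmic for fixed $k$. The matroid bounds also cover non-linear matroids, which Theorem 1 does not.

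Further approximation schemes for budgeted matching and matroid intersection appear in [7, 9]. The algebraic formulation of linear matroid parity is due to Lovász [22], and Iwata and Kobayashi [19] solved its weighted version in polynomial time.

Our use of differential forms follows Lipman's version [21] of the Briançon–Skoda theorem. Proving such theorems through a free complex that becomes exact on a blow-up is the method of Ma, McDonald, R.G. and Schwede [24]. Our complex comes from the theory of pure spinors [8], and it is exact only up to a controlled denominator.

Doron-Arad and Shachnai [10] studied budgeted stable sets in bipartite and perfect graphs. De Berg, Jansen and Mukherjee [2] used path decompositions to transform one stable set into another, without budgets.

**Organization of the Paper.** Section 2 collects the tools we need. Section 3 treats linear matroid parity, and Section 4 treats stable sets. The two sections are independent. Section 5 lists open problems.

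## 2 Preliminaries

### 2.1 Exterior Algebra

Let $v_1,\dots,v_n$ be the standard basis of $K^n$. Its exterior algebra $\Lambda$ has the basis $v_T$, $T\subseteq[n]$. Put $\omega_e:=a_e\wedge b_e$. These elements commute, and $\omega_M:=\prod_{e\in M}\omega_e$ is non-zero exactly when $M$ is a matching.

Let $\iota_j$ be contraction with the $j$th coordinate functional, and let $\mu_j$ be left multiplication by $v_j$. These $2n$ operators have square zero. They anticommute, except that $\iota_j\mu_j+\mu_j\iota_j=1$.

### 2.2 Canonical Sheaves

Let $\operatorname{Spec}A$ be a smooth affine variety over an algebraically closed field, with a nowhere vanishing form $\mathrm{vol}$ of top degree. Let $\pi:Y\to\operatorname{Spec}A$ be projective and birational, with $Y$ normal. We identify the canonical sheaf of $Y$ with the sheaf $\mathscr K$ of rational functions $f$ such that $f\cdot\mathrm{vol}$ has no pole along any prime divisor. The form $\mathrm{vol}$ itself has no poles on $Y$.

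Write $\operatorname{dlog}g:=dg/g$. A wedge product of such forms has at most a simple pole along each prime divisor.

**Lemma 1** ([15, 16]).

1. *(trace) There is a morphism $\tau:R\Gamma(Y,\mathscr K)\to A$ in the derived category of $A$ that acts on $H^0$ as $f\mapsto f$.*
2. *(vanishing) If $R$ is a localization of $A$ of Krull dimension $k+1$, then $H^{k+1}(Y,\mathscr N)\otimes_AR=0$ for every coherent sheaf $\mathscr N$.*

The morphism $\tau$ is the Grothendieck trace, composed with the map from the canonical sheaf to the dualizing complex. Part 2 is [16, III.11.2], since the fibres of $\pi$ over $\operatorname{Spec}R$ have dimension at most $k$. Both parts hold in every characteristic.

### 2.3 Width Parameters and Necklaces

A *tripod* is a forest in which every component has at most three leaves.

**Lemma 2.**

1. *[20] A graph of pathwidth $p$ has a vertex ordering in which every prefix contains at most $p$ vertices with a neighbour outside that prefix.*
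2. *[13] A graph of treewidth $t\ge1$ with no subdivision of the complete binary tree of height $h\ge1$ has pathwidth $O(th)$.*
3. *[11, 14] A graph of treewidth $t\ge2$ has a set of $r=\Omega(t)$ vertices, $r\ge2$, and a multicommodity flow that sends $\Omega(1/(r\log r))$ units between every two of them, with at most one unit at each vertex.*
4. *[17] The graphs that exclude a triangle, a fixed complete bipartite graph and a fixed tripod as induced subgraphs have bounded pathwidth.*

**Lemma 3** (Hobby and Rice [18]). *For every integrable $g:[0,n]\to\mathbb R^k$ there is a function $\chi:[0,n]\to\{\pm1\}$ with at most $k$ sign changes such that $\int\chi g=0$.*

## 3 The Gap of Budgeted Linear Matroid Parity

Fix an instance and let $m:=|E|$. We may assume that $K$ is algebraically closed. After scaling, the weights, costs, budgets and $z^*$ are integers.

Take indeterminates $y_e$ ($e\in E$), $t_1,\dots,t_k$ and $s$. Let $A:=K[y^{\pm1},t,s]$, with fraction field $\mathbb F$, and put

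$$x_e:=y_e\,t^{c(e)}s^{-w(e)},\qquad \sigma:=s^{w_{\max}},\qquad f:=t^Bs^{-z^*}.$$

Note that $\sigma x_e\in A$. Writing $x^M:=\prod_{e\in M}x_e$, define

$$\Phi:=\prod_{e\in E}(1+x_e\omega_e)=\sum_{M\subseteq E}x^M\omega_M=\sum_{T\subseteq[n]}\Phi_Tv_T .$$

The coordinates $\Phi_T$ are the principal Pfaffians of $\sum_ex_e\omega_e$. They are *multi-affine* in $x$, that is, of degree at most one in each $x_e$. Moreover $\Phi_\emptyset=1$, and $x^M$ occurs in some $\Phi_T$ exactly when $M$ is a matching.

Let $I\subseteq\sigma^{-m}A$ be the $A$-module generated by the $\Phi_T$. Our aim is to show that

$$h\,\sigma^kf\in I\quad\text{for some non-zero }h\in K[y].\tag{1}$$

Let $Y$ be the normalized blow-up of $\operatorname{Spec}A$ along $\sigma^mI$. Then $\mathscr I:=I\cdot\mathscr O_Y$ is invertible and is locally generated by one of the $\Phi_T$. We define $\mathscr K$ using

$$\mathrm{vol}:=\bigwedge_e\operatorname{dlog}y_e\wedge dt_1\wedge\dots\wedge dt_k\wedge ds .$$

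We first show that $f$ is a section of $\mathscr I\mathscr K$ (Section 3.1). We then carry this section back to $A$ at the price of the factor $\sigma^k$ (Section 3.2).

### 3.1 The Lagrangian Bound as a Differential Form

The terms of a Pfaffian can cancel along a divisor of $Y$. The next lemma controls this cancellation.

**Lemma 4.** *Let $P\in K[x_1,\dots,x_m]$ be multi-affine, and let $x^M$ have coefficient $\kappa\ne0$ in $P$. Then there are non-zero $g_1,\dots,g_m\in K(x)$ with*

$$\frac{\kappa\,x^M}{P}\,\operatorname{dlog}x_1\wedge\dots\wedge\operatorname{dlog}x_m=\operatorname{dlog}g_1\wedge\dots\wedge\operatorname{dlog}g_m .$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Write $P=P_0+x_mP_1$ with $P_0,P_1$ free of $x_m$.

If $m\in M$, apply the induction hypothesis to $P_1$ and $M\setminus\{m\}$, and take $g_m:=P$. Modulo $dx_1,\dots,dx_{m-1}$ we have $\operatorname{dlog}g_m=(x_mP_1/P)\operatorname{dlog}x_m$.

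If $m\notin M$, apply it to $P_0$ and $M$, and take $g_m:=x_m/P$. Modulo the same forms we have $\operatorname{dlog}g_m=(P_0/P)\operatorname{dlog}x_m$.

In both cases, wedging the inductive identity with $\operatorname{dlog}g_m$ gives the claim. ∎

**Lemma 5.** *The function $f$ is a global section of $\mathscr I\mathscr K$.*

*Proof.* Let $\nu$ be the order of vanishing along a prime divisor of $Y$. We must show that $\nu(f\cdot\mathrm{vol})\ge\min_T\nu(\Phi_T)$. We have $\nu(y_e)=0$, $\nu(t_i)\ge0$ and $\nu(s)\ge0$.

If $\nu(t_1\cdots t_ks)=0$, then $\nu(f)=0$, and so $\nu(f\cdot\mathrm{vol})\ge0=\nu(\Phi_\emptyset)$.

Suppose now that $\nu(t_1\cdots t_ks)\ge1$. Some convex combination of matchings has cost at most $B$ and weight $z^*$. By averaging, one of its matchings $M$ satisfies

$$\nu(x^M)=\sum_i\nu(t_i)c_i(M)-\nu(s)w(M)\le\sum_i\nu(t_i)B_i-\nu(s)z^*=\nu(f).$$

Choose $T$ such that $x^M$ occurs in $\Phi_T$. By the definition of $x_e$,

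$$\eta:=\frac{\mathrm{vol}}{t_1\cdots t_ks}=\bigwedge_e\operatorname{dlog}x_e\wedge\bigwedge_i\operatorname{dlog}t_i\wedge\operatorname{dlog}s .$$

By Lemma 4, $(x^M/\Phi_T)\,\eta$ is a constant times a wedge product of dlog forms, so its order is at least $-1$. Therefore

$$\nu(f\cdot\mathrm{vol})\ge\nu(x^M\eta)+1\ge\nu(\Phi_T).\qquad∎$$

### 3.2 Resolving the Ideal of Pfaffians

**Lemma 6.** *There is a complex $\cdots\to C_1\to C_0\xrightarrow{\varepsilon}\mathbb F$ of $\mathbb F$-vector spaces that contains a subcomplex $F_\bullet$ of finite free $A$-modules and a subcomplex $\mathscr G_\bullet$ of vector bundles on $Y$, such that:*

1. *$\varepsilon(F_0)=I$;*
2. *the sequence $\cdots\to\mathscr G_1\to\mathscr G_0\xrightarrow{\varepsilon}\mathscr I\to0$ is exact and locally split;*
3. *$\sigma^i\mathscr G_i\subseteq F_i\otimes_A\mathscr O_Y$ for all $i\ge0$.*

*Proof.* Put $\alpha_j:=\sum_ex_e\,\iota_j\omega_e\in\mathbb F^n$. Since $(\iota_j\omega_e)\wedge\omega_e=0$, the product rule gives $\iota_j\Phi=\alpha_j\wedge\Phi$. Hence the operator

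$$D_j:=\iota_j-\alpha_j\wedge$$

is the conjugate of $\iota_j$ by multiplication with the invertible element $\Phi$. Let $L$ be the $n$-dimensional $\mathbb F$-space spanned by $D_1,\dots,D_n$. Every element of $L$ has square zero and annihilates $\Phi$. By its *coefficients* we mean its coordinates with respect to the operators $\iota_j,\mu_j$.

Let $C^i:=\Lambda\otimes\operatorname{Sym}^i(L^*)$. For a basis $\ell_1,\dots,\ell_n$ of $L$ with dual basis $\ell_1^*,\dots,\ell_n^*$, define

$$\partial:=\sum_j\ell_j\otimes\ell_j^*:\ C^i\to C^{i+1}.$$

This map does not depend on the basis, and $\partial^2=0$ and $\partial\Phi=0$. Let $C_\bullet$ be the dual complex, and let $\varepsilon$ be evaluation at $\Phi$.

If the basis has coefficients in a $K$-subalgebra $R$ of $\mathbb F$, then $\Lambda\otimes R[\ell_1^*,\dots,\ell_n^*]$ is a subcomplex of $C^\bullet$. Its graded $R$-dual is a subcomplex of $C_\bullet$ that depends only on the $R$-span of the basis. We obtain $F_\bullet$ from $R=A$ and the basis $\sigma D_1,\dots,\sigma D_n$. Part 1 is immediate.

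To construct $\mathscr G_\bullet$, consider an affine open set $\operatorname{Spec}R\subseteq Y$ on which $\Phi_T$ generates $\mathscr I$. Then $\Psi:=\Phi/\Phi_T$ has coordinates in $R$, and $\Psi_T=1$. Of the two operators $\iota_j$ and $\mu_j$, let $p_j$ be the one that annihilates $v_T$, and let $q_j$ be the other. For $\ell=\sum_j(\beta_jp_j+\delta_jq_j)\in L$, the coefficient of $v_{T\oplus\{j\}}$ in $\ell\Psi=0$ gives

$$\delta_j=\sum_{i\ne j}\pm\beta_i\,\Psi_{T\oplus\{i,j\}},$$

where $\oplus$ denotes symmetric difference. So $\ell\mapsto\beta$ is injective, and hence bijective. Consequently $L$ has a basis

$$\ell_j=p_j+\sum_i\delta_{ji}q_i,\qquad\delta_{ji}\in R.$$

The $R$-span of this basis consists of all elements of $L$ with coefficients in $R$. The resulting subcomplexes of $C_\bullet$ therefore glue to a complex $\mathscr G_\bullet$ of vector bundles.

For $U\subseteq[n]$, let $q_U$ be the product of the $q_j$, $j\in U$, in increasing order. Then $q_U\Psi$ equals $\pm v_{T\oplus U}$ plus an $R$-combination of the $v_{T\oplus U'}$ with $U'\supsetneq U$. Thus the elements $q_U\Psi$ form a basis of $\Lambda\otimes R$.

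We have $\ell_j\Psi=0$. Also, $\ell_jq_i+q_i\ell_j$ equals $1$ if $i=j$ and $0$ otherwise. So $\ell_j$ acts on this basis as the contraction that deletes $j$ from $U$. Hence $(\Lambda\otimes R[\ell^*],\partial)$ is the Koszul complex of the variables $\ell_1^*,\dots,\ell_n^*$, graded by polynomial degree. Its only homology is $R\Psi$, in degree zero. It is split, because it arises by base change from the Koszul complex over $K$. Dualizing gives part 2.

Finally, $\ell_j=\sum_i\varphi_{ji}D_i$, where $\varphi_{ji}\in R$ is the coefficient of $\iota_i$ in $\ell_j$. So each $\sigma\ell_j$ lies in the $R$-span of $\sigma D_1,\dots,\sigma D_n$. Applying the covariant functor $(\operatorname{Sym}^i(\,\cdot\,^*))^*$, which is homogeneous of degree $i$, gives part 3. ∎

**Theorem 1.** *Every instance of $k$-budgeted linear matroid parity, over any field and with non-negative weights and costs, has a matching $M$ with*

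$$c(M)\le B\qquad\text{and}\qquad w(M)\ge z^*-k\,w_{\max}.$$

*The factor $k$ is best possible, already for matchings in graphs.*

*Proof.* Let $\mathscr G$ and $F$ be the complexes formed by the terms $i=0,\dots,k$ in Lemma 6, placed in cohomological degrees $0,\dots,-k$. Let $\mathscr N$ be the kernel of $\mathscr G_k\to\mathscr G_{k-1}$. By Lemma 6.2, the only cohomology sheaves of $\mathscr K\otimes\mathscr G$ are $\mathscr I\mathscr K$ in degree $0$ and $\mathscr K\otimes\mathscr N$ in degree $-k$. Taking hypercohomology gives an exact sequence

$$\mathbb H^0(Y,\mathscr K\otimes\mathscr G)\xrightarrow{\varepsilon}H^0(Y,\mathscr I\mathscr K)\to H^{k+1}(Y,\mathscr K\otimes\mathscr N).$$

By Lemma 5, $f$ lies in the middle term. The localization $K(y)[t,s]$ of $A$ has dimension $k+1$. By Lemma 1.2, some non-zero $h\in K[y]$ therefore annihilates the image of $f$ in the last term. Hence $hf=\varepsilon(\xi)$ for some $\xi$ in the first term.

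By Lemma 6.3, multiplication by $\sigma^k$ is a chain map $\mathscr G\to F\otimes_A\mathscr O_Y$. Since $F$ is a bounded complex of finite free modules, we obtain

$$\sigma^k\xi\in\mathbb H^0(Y,\mathscr K\otimes_AF)=H^0\big(R\Gamma(Y,\mathscr K)\otimes_AF\big).$$

Apply the trace of Lemma 1.1 to get $\zeta:=(\tau\otimes1)(\sigma^k\xi)\in H^0(F)$. The map $\tau\otimes1$ commutes with the chain map $\varepsilon:F\to\sigma^{-m}A$. Thus $\varepsilon(\zeta)=h\sigma^kf$. As $H^0(F)$ is a quotient of $F_0$, Lemma 6.1 now yields (1).

Every monomial occurring in an element of $I$ is the product of a monomial of $A$ and some $x^M$, where $M$ is a matching. Apply this to a monomial of

$$h\sigma^kf=h(y)\,t^Bs^{kw_{\max}-z^*}.$$

Comparing the exponents of $t$ and $s$ gives $c(M)\le B$ and $-w(M)\le kw_{\max}-z^*$.

For tightness, take $k$ disjoint edges of weight one. Let the $i$th edge have the $i$th unit vector as its cost, and let every budget be $1-\epsilon$. Then $\mathrm{opt}=0$ and $z^*=k(1-\epsilon)$. ∎

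## 4 The Gap of Budgeted Stable Set

We first show that small pathwidth allows patching (Section 4.1), and then that large pathwidth forces a large gap (Section 4.2). Section 4.3 draws consequences for graph classes.

### 4.1 Patching along a Narrow Ordering

Call an ordering $u_1,\dots,u_n$ of the vertices of a graph *$q$-narrow* if, for every $j$, at most $q-1$ vertices before $u_j$ have a neighbour after $u_j$. By Lemma 2.1, a graph of pathwidth $p$ has a $(p+1)$-narrow ordering. Paths and cycles have $2$-narrow orderings. Concatenating $q$-narrow orderings gives a $q$-narrow ordering of the disjoint union.

**Lemma 7.** *A bipartite graph with sides $V_1,V_2$ and a $q$-narrow ordering has a stable set $S$ with*

$$c(S)\le\tfrac12\big(c(V_1)+c(V_2)\big),\qquad w(S)\ge\tfrac12\big(w(V_1)+w(V_2)-kq\,w_{\max}\big).$$

*Proof.* On the interval $(j-1,j)$, let $g$ equal $-c(u_j)$ if $u_j\in V_1$ and $c(u_j)$ if $u_j\in V_2$. Take $\chi$ from Lemma 3. For each sign change, choose $j$ such that it lies in $[j-1,j]$. Mark $u_j$, and mark every earlier vertex that has a neighbour after $u_j$. At most $kq$ vertices are marked.

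The function $\chi$ is constant on the interval of an unmarked vertex, and we call this value the sign of the vertex. Adjacent unmarked vertices have the same sign, because a sign change between them would mark one of them.

Let $S^+$ consist of the unmarked positive vertices of $V_2$ and the unmarked negative vertices of $V_1$. Let $S^-$ consist of the other unmarked vertices. Both sets are stable.

Let $\theta_u$ be the fraction of the interval of $u$ on which $\chi=1$. Then

$$c(S^+)\le\sum_{u\in V_2}\theta_uc(u)+\sum_{u\in V_1}(1-\theta_u)c(u)=\tfrac12\big(c(V_1)+c(V_2)\big),$$

where the equality restates $\int\chi g=0$. The same bound holds for $S^-$ by symmetry. The heavier of the two sets has the required weight. ∎

We now halve repeatedly, as in the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [23]. The device of splitting many pairs at once also appears in [1].

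**Lemma 8.** *If every induced bipartite subgraph of $G$ has a $q$-narrow ordering, then $\gamma_k(G)\le kq$.*

*Proof.* Let $G$ have $n$ vertices. Take a convex combination of at most $n+1$ stable sets, with coefficients $\rho_S$, that has cost at most $B$ and weight $z^*$. For a power of two $N$, list $\lfloor\rho_SN\rfloor$ copies of each $S$, and add empty sets until the list has length $N$. The average cost is at most $B$. The average weight is at least $z^*-n(n+1)w_{\max}/N$.

Arrange the list in pairs $(S_j,S_j')$. Apply Lemma 7 once, to the disjoint union of the bipartite graphs $G[S_j\oplus S_j']$. Replace the $j$th pair by the union of $S_j\cap S_j'$ and the vertices chosen in the $j$th graph. This set is stable.

The new list has length $N/2$. Its average cost has not increased, and its average weight has dropped by at most $kq\,w_{\max}/N$. Repeat until one set remains. The total drop is at most $kq\,w_{\max}(1/N+2/N+\dots+1/2)<kq\,w_{\max}$. Letting $N\to\infty$ proves the claim. ∎

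### 4.2 Obstructions to Patching

For a vertex set $Q$ of a graph $H$, let $\delta(Q)$ be the set of edges of $H$ with exactly one end in $Q$.

**Lemma 9.** *Let $H$ be an induced bipartite subgraph of $G$ with sides $V_1,V_2$. Let $\phi\ge0$ be an edge weighting of $H$ with total at most $1$ at every vertex. Let $\emptyset\ne U\subseteq V_2$ and $b\in\{0,\dots,|U|\}$. Then*

$$\gamma_1(G)\ge\frac12\min_{Q\subseteq V(H)}\Big(\phi(\delta(Q))+\big||Q\cap U|-b\big|\Big).$$

*Proof.* By continuity we may take $\phi$ rational. Let $c$ be the indicator function of $U$, and let $B:=b$. Let $w(u)$ be $c(u)$ plus the total of $\phi$ at $u$, with weight zero outside $H$. Then $w_{\max}\le2$. Combining $V_1$ and $V_2$ with coefficients $1-b/|U|$ and $b/|U|$ shows that $z^*\ge\phi(E(H))+b$.

Let $S\subseteq V(H)$ be an optimal solution, and put $Q:=(V_1\setminus S)\cup(V_2\cap S)$. Since $S$ is stable, $\delta(Q)$ is exactly the set of edges with no end in $S$. Hence

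$$\mathrm{opt}=\phi(E(H))-\phi(\delta(Q))+|Q\cap U|,$$

and $|Q\cap U|=c(S)\le b$. Subtracting gives the claim. ∎

**Theorem 2.** *Let $p$ be the largest pathwidth of an induced bipartite subgraph of $G$. Then $\gamma_k(G)\le k(p+1)$ for all $k$, and $\gamma_1(G)=\Omega(\sqrt{p/\log p})$ if $p\ge2$. In particular, the following are equivalent for any class of graphs:*

*(a) $\gamma_1$ is bounded;*

*(b) $\gamma_k=O(k)$ uniformly on the class;*

*(c) the induced bipartite subgraphs have bounded pathwidth.*

*Proof.* The upper bound follows from Lemma 8. For the lower bound, let $\gamma:=\gamma_1(G)$. A single vertex whose cost slightly exceeds the budget shows that $\gamma\ge1$. Let $H$ be an induced bipartite subgraph of pathwidth $p$, and let $t\le p$ be its treewidth.

We first bound $t$, which we may assume to be large. Take the $r$ vertices and the flow of Lemma 2.3. At least half of these vertices lie on one side of $H$, and we let them form $U$. Let $\phi$ be half of the flow on each edge, and let $b:=\lfloor|U|/2\rfloor$.

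If $Q$ contains between a quarter and three quarters of $U$, then it separates $\Omega(r^2)$ pairs, and so $\phi(\delta(Q))=\Omega(r/\log r)$. Otherwise $\big||Q\cap U|-b\big|=\Omega(r)$. Lemma 9 gives $\gamma=\Omega(t/\log t)$, and thus $t=O(\gamma\log p)$.

Next, suppose that $H$ contains a subdivision of the complete binary tree of height $h+1$, with $h\ge2$. We use a digit count familiar from isoperimetric problems on trees [4]. For each of the $2^h$ branch vertices on level $h$, put into $U$ either that vertex or a neighbour below it, whichever lies in $V_2$. Let $\phi$ be $1/3$ on the subdivision and zero elsewhere, and let $b:=\lfloor2^h/3\rfloor$.

The number of vertices of $U$ below any tree edge is zero or a power of two. If $Q$ cuts $a$ tree edges, then $|Q\cap U|$ is therefore a sum of at most $a+1$ terms $\pm2^i$: one for each cut edge and possibly one for the root. With $d:=\big||Q\cap U|-b\big|$, the number $b$ is a sum of at most $a+d+1$ such terms.

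Add up these terms, starting with the positive ones. Each term flips one contiguous block of binary digits, so it creates at most two places where consecutive digits differ. The number $b$ has $h-1$ such places, counting the leading zeros as digits. Hence $a+d\ge(h-3)/2$, and Lemma 9 gives $\gamma\ge(h-3)/12$.

So $H$ contains no subdivided complete binary tree of some height $O(\gamma)$. By Lemma 2.2, $p=O(\gamma^2\log p)$. ∎

### 4.3 Consequences for Graph Classes

**Corollary 1.** *Let $\mathscr H$ be a finite set of graphs, and consider the graphs with no induced subgraph in $\mathscr H$. If $\mathscr H$ contains a tripod and an induced subgraph of a complete bipartite graph, then $\gamma_k=O(k)$ on this class. Otherwise the class contains arbitrarily large $n$-vertex graphs with $\gamma_1=\Omega(n)$.*

*Proof.* The first claim follows from Lemma 2.4 and Theorem 2.

If no member of $\mathscr H$ is an induced subgraph of a complete bipartite graph, then the class contains every $K_{r,r}$. Give one side weight $1/2$ and cost $0$ per vertex, and the other side weight $1$ and cost $1$. For $B=r/2$ we have $\mathrm{opt}=r/2$ and $z^*\ge3r/4$.

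If $\mathscr H$ contains no tripod, let $l$ be the largest order of its members. Replace every edge of a cubic expander by a path with $2l$ edges. The resulting graph is bipartite. It belongs to the class, because its induced subgraphs on at most $l$ vertices are tripods. Apply Lemma 9 with $\phi\equiv1/3$, with $U$ the set of original vertices, and with $b=|U|/2$. Expansion gives $\gamma_1=\Omega(|U|)=\Omega(n)$. ∎

Thus forbidding a single induced subgraph bounds the gap exactly when that graph is edgeless or an induced subgraph of the claw $K_{1,3}$. In claw-free graphs, the induced bipartite subgraphs are disjoint unions of paths and cycles, so Lemma 8 gives $\gamma_k\le2k$.

**Corollary 2.** *Fix $k$ and a hereditary class with bounded $\gamma_1$ on which maximum-weight stable set is solvable in polynomial time, such as the claw-free graphs [25]. Then $k$-budgeted stable set has a deterministic PTAS on this class.*

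*Proof.* By Theorem 2 we can apply Lemma 8 with a constant $q$. The initial convex combination is found by the ellipsoid method, and the orderings are found by [5]. The set in Lemma 7 is determined by at most $k$ indices and $k+1$ signs, so it is found by enumeration. Let $N$ be the least power of two that is at least $n(n+1)$. We obtain, in polynomial time, a feasible set of weight at least $\mathrm{opt}-(kq+1)w_{\max}$.

As in [3], first guess the $\lceil(kq+1)/\epsilon\rceil$ heaviest vertices of an optimal solution, or the whole solution if it is smaller. Delete these vertices, their neighbours, and all vertices heavier than the lightest of them, and reduce the budgets accordingly. On the remaining instance, the loss is at most $\epsilon\cdot\mathrm{opt}$. ∎

## 5 Conclusions and Open Problems

For linear matroid parity, and in particular for matching, each budget costs exactly one element in the worst case. The proof needs no description of adjacent solutions. For stable sets, a bounded gap is equivalent to a path-like structure of the symmetric differences.

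Three questions remain. First, can the matching of Theorem 1 be found in deterministic polynomial time for fixed $k$? A combinatorial proof would be a natural first step. Second, does Theorem 1 hold for parity in arbitrary matroids? Our argument uses the representation both in the definition of $\Phi$ and in Lemma 6. Third, the two bounds of Theorem 2 are roughly a square apart. We do not know whether $\gamma_1(G)$ is always at least $p$ divided by a power of $\log p$.
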